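\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{\sffamily How many artificial minima can Gaussian smoothing create?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work counts the local minima that Gaussian smoothing creates from a function with $k$ sharp valleys or, equivalently, the modes of a mixture of $k$ isotropic Gaussians of equal width. To our knowledge, the largest count known so far grows like $k^{1.262}$. We construct examples with $2^{\sqrt{2k}-1}$ minima. For every $R\ge2$ we also construct $\exp(k^{c/\log R})$ disjoint regions that trap Gaussian smoothing gradient descent under every schedule of radii in $[1,R]$. For minima separated by barriers of inverse polynomial height we prove matching bounds: their maximal number, over all dimensions, is $k^{\Theta(\log\log k)}$. The upper bound extends to the smoothing of any nonpositive integrable function. Finally, we minimize the smoothed function globally, to relative accuracy $\epsilon$, in $\mathrm{poly}(d)\,k^{O(\log\log(k/\epsilon))}$ operations. At $\epsilon=1/k$ this exponent has the optimal order under the exponential time hypothesis.
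\end{abstract}

\section{Introduction}
\label{sec:intro}
We consider the problem of minimizing a non-convex function $f:\R^d\to\R$ with the help of its Gaussian smoothing
\begin{equation}
f_\sigma(x)=\pi^{-d/2}\int_{\R^d}f(x+\sigma u)\,e^{-\|u\|^2}\,du .
\end{equation}
Starnes, Dereventsov and Webster \cite{SDW} analyze Gaussian smoothing gradient descent (GSmoothGD),
\begin{equation}\label{eq:gd}
x_{n+1}=x_n-t\nabla f_{\sigma_{n+1}}(x_n),
\end{equation}
for an arbitrary sequence of radii. The premise of the method is that $f_\sigma$ has a simpler landscape than $f$. Their paper records an objection from the literature on local entropy: smoothing can place an \emph{artificial minimum} between nearby sharp valleys. They reply that such minima vanish as $\sigma\to0$, and they suggest enlarging $\sigma$ when the iteration is trapped. Since \eqref{eq:gd} runs at positive radii, this leaves open how many artificial minima there can be, how deep they are, and whether a larger radius removes them.

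We study these questions for functions with $k$ valleys,
\begin{equation}\label{eq:valley}
f(x)=-\sum_{i=1}^k w_i\,e^{-\|x-a_i\|^2/\rho^2},\qquad w_i>0,\quad a_i\text{ distinct}.
\end{equation}
For small $\rho$, such a function has exactly $k$ local minima, and they are easy to find. Its smoothing can be far more complicated.
\begin{enumerate}
\item It can have $2^{\sqrt{2k}-1}$ local minima (Theorem~\ref{thm:many}). For example, $128$ identical valleys in $\R^{15}$ can produce $32{,}768$.
\item It can have $\exp(k^{c/\log R})$ local minima that survive, and trap \eqref{eq:gd}, while the radius varies by a factor $R$ (Theorem~\ref{thm:persist}).
\item The largest possible number of minima with barriers of relative height $k^{-\gamma}$ is $k^{\Theta(\log\log k)}$, for each fixed $\gamma>0$ (Corollary~\ref{cor:law}).
\item Under the exponential time hypothesis, the cost of minimizing it to relative accuracy $1/k$ obeys the same law (Theorems~\ref{thm:alg} and~\ref{thm:eth}).
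\end{enumerate}

\subsection{Paper organization}
The rest of this section reviews earlier work. Section~\ref{sec:background} gives definitions and background lemmas. Section~\ref{sec:minima} contains the bounds on the number of minima, and Section~\ref{sec:methods} treats global minimization. Section~\ref{sec:conclusions} lists what remains open. The lemmas are proved in Appendix~\ref{app:background} and the theorems in Appendix~\ref{app:main}.

\subsection{Related works}
The smoothing of \eqref{eq:valley} is, up to a negative factor, a Gaussian kernel density estimate. Two lines of research are therefore relevant.

\subsection*{Connections to modes of Gaussian mixtures}
In one dimension, $k$ Gaussians of equal width have at most $k$ modes. Carreira-Perpi\~n\'an and Williams \cite{CW} showed that an extra mode can appear when the centers form a regular simplex. Edelsbrunner, Fasy and Rote \cite{EFR} took products of such examples and obtained $k^{\log_34}$ modes. Am\'endola, Engstr\"om and Haase \cite{AEH} used fewnomial theory to bound the number of nondegenerate critical points by $2^{d+\binom k2}(5+3d)^k$. They also constructed $\binom kd+k$ modes, using anisotropic components with different covariances, which isotropic smoothing of \eqref{eq:valley} does not produce. On the line, the number of modes for centers in a given interval is studied in \cite{KK,PW}. Our Lemma~\ref{lem:realize} is a high-dimensional form of the modulated mixtures used in \cite{PW}.

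\subsection*{Connections to homotopy methods and mode finding}
The results on minimizers of $f_\sigma$ in \cite{SDW} concern existence and convergence as $\sigma\to0$. Jo \cite{Jo} studies branches of minimizers and shows that the global one can jump. Neither paper counts minima. Lee, Li, Musco, Phillips and Tai \cite{LLMPT} approximate the highest mode of a Gaussian kernel density estimate by random projection and polynomial system solving. In high dimension their cost is exponential in a polynomial of $\log k$ and $1/\epsilon$. Luo, Musco and Widdershoven \cite{LMW} treat more general kernels, prove hardness for the box kernel, and leave hardness for the Gaussian kernel open.

To our knowledge, none of these works gives a superpolynomial number of modes, a sharp count of deep modes, or a running time lower bound for the Gaussian kernel. Several of our tools are borrowed. Replacing a product measure by a code with the same low moments is familiar from cubature \cite{Kup}. Counting persistent features through polynomial approximation follows Yomdin \cite{Yom} and Buhovsky et al.\ \cite{BPPPSS}. Lemma~\ref{lem:packing} combines Maurey's sampling argument with Fano's method. The use of rational points on curves to obtain many functions that are affine along an expanding set of directions appears, as we recall it, in Mao's work on high-dimensional expanders \cite{Mao}. We prove the version needed here.

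\section{Background and preliminaries}
\label{sec:background}
The letters $c,C$ denote positive absolute constants that may change from line to line. We call the valleys in \eqref{eq:valley} \emph{identical} if all $w_i=1$.

\begin{defn}
A set $X$ of local minimizers of $F$ is \emph{$\beta$-separated} if every continuous path joining distinct $x,y\in X$ contains a point where $F\ge\max\{F(x),F(y)\}+\beta$. Let $N(F,\beta)$ be the supremum of $|X|$ over such sets. Let $\mathcal N(k,\delta)$ be the supremum of $N(f_\sigma,\delta\|f_\sigma\|_\infty)$ over all dimensions, all $\sigma>0$ and all $f$ of the form \eqref{eq:valley}.
\end{defn}

For a probability measure $\mu$ on $\R^d$ and a bandwidth $s>0$, define
\begin{equation}\label{eq:p}
p(x)=\int e^{-\|x-a\|^2/2s^2}\,d\mu(a),\qquad
d\mu_x(a)=\frac{e^{-\|x-a\|^2/2s^2}}{p(x)}\,d\mu(a).
\end{equation}
If $f$ is given by \eqref{eq:valley}, then $f_\sigma$ is a negative multiple of $p$, where $\mu\propto\sum_iw_i\delta_{a_i}$ and $2s^2=\rho^2+\sigma^2$. In this case $1/k\le\max p\le1$. Conversely, every finite mixture \eqref{eq:p} arises in this way, with $\rho$ as small as we like.

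Let $M(x)$ and $\Sigma(x)$ be the mean and covariance of $\mu_x$. Differentiating gives
\begin{equation}\label{eq:shift}
s^2\nabla\log p(x)=M(x)-x,\qquad DM(x)=\Sigma(x)/s^2 .
\end{equation}

\begin{lem}\label{lem:sharp}
Fix the centers and weights in \eqref{eq:valley}. For small $\rho$, the function $f$ has exactly $k$ local minima, and they tend to the centers as $\rho\to0$.
\end{lem}

For the rest of this section $s=1$ and $h\ge3$. The next lemma shows that a point where $p$ is not too small sees only $O(h)$ significant directions. It also relates distance to relative entropy.

\begin{lem}\label{lem:entropy}
\begin{enumerate}
\item[(a)] If $p(x)\ge e^{-h}$, then
\[
\int e^{\|a-x\|^2/2}d\mu_x\le e^h,\qquad \int\|a-x\|^2d\mu_x\le2h,\qquad \KL(\mu_x\|\mu)\le h .
\]
\item[(b)] If $x$ is a critical point of $p$, then for every $y$,
\[
\KL(\mu_x\|\mu_y)=\tfrac12\|x-y\|^2+\log\big(p(y)/p(x)\big).
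\]
If $y$ is also critical, then $\KL(\mu_x\|\mu_y)\le\|x-y\|^2$.
\end{enumerate}
\end{lem}

This yields a packing bound that does not involve the dimension.

\begin{lem}\label{lem:packing}
Let $0<r\le1$. If $X$ is a set of critical points with $p\ge e^{-h}$ and pairwise distances at least $r$, then $\log|X|\le Ch\log(h/r)$.
\end{lem}

Inside a small ball, all but $O(h)$ variables can be eliminated.

\begin{lem}\label{lem:local}
There is an absolute constant $c_0\in(0,1)$ such that the following holds with $r=c_0h^{-2}$. Suppose $p(z)\ge e^{-h}$ and $p$ has a critical point within distance $r$ of $z$. Let $E$ be spanned by the eigenvectors of $\Sigma(z)$ with eigenvalue above $1/4$, let $m=\dim E$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. Let $K\subset E$ be the cube $[-r,r]^m$ in an orthonormal basis. Then $m\le8h$, and:
\begin{enumerate}
\item[(a)] For $u\in K$, the iteration $w\leftarrow\Pi(M(z+u+w)-z)$ started at $0$ is within $2^{-j}$ of a limit $w(u)$ after $j$ steps. The map $w$ is $1$-Lipschitz, and $\log p$ is $C\sqrt h$-Lipschitz on a ball containing all the points $z+u+w$ that occur.
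\item[(b)] Every critical point within distance $r$ of $z$ equals $z+u+w(u)$ for some $u\in K$.
\item[(c)] For each $n\ge1$, the function $\psi(u)=\log p(z+u+w(u))$ is within $10^{-n}$ of a polynomial of degree at most $n$, uniformly on $K$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:poly}
Let $P$ be a polynomial of degree at most $n$, where $n\ge2$, on a cube $K\subset\R^m$. Let $\beta>0$ and $u_1,\dots,u_J\in K$. Suppose that for $i\ne j$, every path in $K$ from $u_i$ to $u_j$ contains a point where $P\le\min\{P(u_i),P(u_j)\}-\beta$. Then $J\le(n+1)^m$.
\end{lem}

The last lemma goes in the opposite direction. It shows that $e^{O(d)}$ identical valleys can reproduce a trigonometric landscape.

\begin{lem}\label{lem:realize}
Let $T(x)=\sum_\omega c_\omega e^{i\langle\omega,x\rangle}$ be a real-valued finite sum with $\|\omega\|^2\le4d$ and $\sum|c_\omega|\le e^d$. Put $\eta=\frac12e^{-3d}$ and $\widetilde T(x)=\sum_\omega c_\omega e^{\|\omega\|^2/2}e^{i\langle\omega,x\rangle}$. Draw $k\ge e^{30d}$ independent points $a_i$ with density proportional to $1+\eta\widetilde T$ on the ball $\{\|a\|\le9\sqrt d\}$, and let $\hat p(x)=\frac1k\sum_ie^{-\|x-a_i\|^2/2}$. There is a number $\kappa\ge\frac23e^{-3d}$ such that, with probability at least $0.99$,
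\[
\hat p\le\kappa\big(1+\eta(T+0.02)\big)\ \text{ on }\R^d,\qquad
\hat p\ge\kappa\big(1+\eta(T-0.02)\big)\ \text{ on }[-\pi,\pi]^d .
\]
\end{lem}

\section{Artificial minima of the smoothed function}
\label{sec:minima}

\subsection{Superpolynomially many minima}
\begin{thm}[Number of artificial minima]\label{thm:many}
Let $j\ge2$, $k=16^j/2$ and $d=\sqrt{2k}-1$. There are a function $f$ on $\R^d$ with $k$ identical valleys and exactly $k$ local minima, and a radius $\sigma$, such that
\[
N\big(f_\sigma,\,e^{-C\sqrt k}\|f_\sigma\|_\infty\big)\ge2^{\sqrt{2k}-1}.
\]
\end{thm}

Placing valleys at all $2^d$ vertices of a cube gives $2^d$ minima. As $\sigma$ grows, these merge at the center, and just before they do, they depend only on the first four moments of the valley locations. A code with about $d^2/2$ words has the same moments. Adding distant valleys gives $2^{c\sqrt k}$ minima for every large $k$.

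\subsection{Minima that persist as the smoothing parameter changes}
The preceding construction tunes $\sigma$ to a narrow window. Tuning is not needed for a stretched exponential count.

\begin{thm}[Traps for GSmoothGD]\label{thm:persist}
Let $R\ge2$. For infinitely many $k$ there are a function $f$ with $k$ identical valleys and exactly $k$ local minima, and at least $\exp(k^{c/\log R})$ disjoint compact convex sets $U$ with nonempty interior, such that:
\begin{enumerate}
\item[(a)] $U$ contains no local minimum of $f$;
\item[(b)] for every $\sigma\in[1,R]$, the set $U$ contains exactly one critical point of $f_\sigma$, and it is a nondegenerate local minimum;
\item[(c)] if $x_0\in U$ and $0<t\le1/(2k)$, then \eqref{eq:gd} stays in $U$ for every sequence of radii in $[1,R]$.
\end{enumerate}
\end{thm}

\begin{rem}
The radii in (c) may increase, decrease or be chosen adaptively. The width $\rho$ can be taken arbitrarily small, and then (c) covers every step size $t\le1/L$ allowed in \cite{SDW}, where $L$ is the Lipschitz constant of $\nabla f$.
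\end{rem}

\subsection{The sharp count of deep minima}
In every dimension, only slightly more than polynomially many minima can be deep.

\begin{thm}[Upper bound]\label{thm:upper}
For every $d$, every probability measure $\mu$ on $\R^d$, every bandwidth and every $\delta\le e^{-3}$,
\[
N(-p,\delta)\le(1/\delta)^{C\log\log(1/\delta)}.
\]
In particular, this bounds $N\big(f_\sigma,\delta(\pi\sigma^2)^{-d/2}\|f\|_1\big)$ for every nonzero integrable $f\le0$. Moreover, $\mathcal N(k,\delta)\le(k/\delta)^{C\log\log(k/\delta)}$.
\end{thm}

\begin{thm}[Lower bound]\label{thm:lower}
Let $\gamma\in(0,1]$. For all large $k$ there are a function $f$ in dimension $O(\log k)$, with $k$ identical valleys and exactly $k$ local minima, and a radius $\sigma$, such that
\[
N\big(f_\sigma,k^{-\gamma}\|f_\sigma\|_\infty\big)\ge k^{(\gamma/100)\log\log k}.
\]
\end{thm}

Since $\mathcal N(k,\delta)$ is nonincreasing in $\delta$, the two theorems give the following.

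\begin{cor}\label{cor:law}
For every fixed $\gamma>0$, we have $\mathcal N(k,k^{-\gamma})=k^{\Theta(\log\log k)}$ as $k\to\infty$.
\end{cor}

At the much smaller depth $e^{-C\sqrt k}$, Theorem~\ref{thm:upper} gives $\exp(O(\sqrt k\log k))$. Thus Theorem~\ref{thm:many} is optimal at its own depth, up to a logarithm in the exponent.

\begin{rem}[The sign condition is needed]
Let $\tau=d^{-1/2}$ and $F(x)=e^{-\|x\|^2/2}\sum_i(\cosh x_i-\cosh\tau)^2$. This is a signed combination of $4d+1$ unit Gaussians, with total absolute weight $O(d)$. It vanishes at the $2^d$ points $\{\pm\tau\}^d$. On the boundary of the cube of side $2\tau$ centered at any of them, $F\ge e^{-2}/(4d^2)$. So if peaks are allowed as well as valleys, exponentially many minima can have inverse polynomial depth.
\end{rem}

\section{Numerical methods for minimizing the smoothed function}
\label{sec:methods}
Given the data in \eqref{eq:valley}, a radius $\sigma$ and $\epsilon\in(0,1/2)$, we seek a point with
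\begin{equation}\label{eq:goal}
f_\sigma(\hat x)\le(1-\epsilon)\min f_\sigma .
\end{equation}
We count arithmetic operations, random draws and evaluations of $\exp$ and $\log$, and we charge $O(d^3)$ for a symmetric eigendecomposition. After rescaling, $s=1$.

\subsection{A global method}
The proof of Theorem~\ref{thm:upper} suggests Algorithm~\ref{alg:main}. By \eqref{eq:shift}, its inner loop is stochastic gradient descent on $-\log(-f_\sigma)$ with step size $1/(j+1)$.

\begin{algorithm}[h]
\caption{Global minimization of $f_\sigma$}\label{alg:main}
\begin{algorithmic}[1]
\Require $\mu$, $\epsilon$; set $h=3+\log k$, $r=c_0h^{-2}$, $n_0=\lceil4h/r^2\rceil$
\For{$\lceil h^{Ch}\rceil$ independent trials}
\State Draw $z\sim\mu$
\For{$j=1\to n_0-1$}
\State Draw $a\sim\mu_z$ and set $z\leftarrow z+(a-z)/(j+1)$
\EndFor
\If{$p(z)\ge e^{-h}$}
\State Interpolate the function $\psi$ of Lemma~\ref{lem:local} by a polynomial on $K$
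\State Approximately maximize it at some $u$, and record $z+u+w(u)$
\EndIf
\EndFor
\State \Return the recorded point with the largest value of $p$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:alg}
For $k\ge16$, Algorithm~\ref{alg:main} achieves \eqref{eq:goal} with probability at least $0.9$, using $\mathrm{poly}(d)\,k^{C\log\log(k/\epsilon)}$ operations.
\end{thm}

\subsection{Optimality}
The randomized exponential time hypothesis \cite{IP} states that no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $2^{o(n)}$.

\begin{thm}\label{thm:eth}
Under this hypothesis, no randomized algorithm achieves \eqref{eq:goal} for $\epsilon=1/k$, with probability at least $0.9$, in time $\mathrm{poly}(d)\,k^{o(\log\log k)}$. This holds even for identical valleys in dimension $O(\log k)$ with rational centers of $O(\log k)$ bits per coordinate.
\end{thm}

\section{Conclusions}
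\label{sec:conclusions}
Gaussian smoothing can turn $k$ sharp valleys into a stretched exponential number of local minima, and such minima can persist over any prescribed ratio of radii. At inverse polynomial resolution, their maximal number and the cost of finding the best one both follow the law $k^{\Theta(\log\log k)}$, the latter conditionally.

Two questions are not settled here. With no restriction on depth, a gap remains between our $2^{c\sqrt k}$ and the fewnomial bound, which is exponential in $k^2$. For barriers of constant relative height, we do not know whether the bound $k^{O(\log\log k)}$ is sharp.

\appendix
\section{Proofs of background results}
\label{app:background}

\subsection*{Proof of Lemma~\ref{lem:sharp}}
Here $2s^2=\rho^2$. We may assume $k\ge2$. Let $\Delta$ be the least distance between centers. At a local maximum of $p$, \eqref{eq:shift} gives $M(x)=x$ and $\Sigma(x)\preceq s^2I$. Hence $\int\|a-x\|^2d\mu_x\le ds^2$, and $x$ is within $s\sqrt d$ of a center.

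On the closed ball of radius $\Delta/4$ about $a_i$, we have $\mu_x(\{a_j\})\le(w_j/w_i)e^{-\Delta^2/4s^2}$ for $j\ne i$. So $M\to a_i$ and $DM\to0$ uniformly on this ball as $s\to0$. For small $s$, the map $M$ is therefore a contraction of the ball into itself. Its unique fixed point is a nondegenerate maximum of $p$ by \eqref{eq:shift}.

\subsection*{Proof of Lemma~\ref{lem:entropy}}
By definition, $\int e^{\|a-x\|^2/2}d\mu_x=1/p(x)$ and $d\mu_x/d\mu\le1/p(x)$. Together with Jensen's inequality, these give (a). For (b), integrate
\[
\log\frac{d\mu_x}{d\mu_y}(a)=\tfrac12\|x-y\|^2+\langle a-x,x-y\rangle+\log\frac{p(y)}{p(x)}
\]
against $\mu_x$, whose mean is $x$. If $y$ is critical too, the two nonnegative divergences $\KL(\mu_x\|\mu_y)$ and $\KL(\mu_y\|\mu_x)$ sum to $\|x-y\|^2$.

\subsection*{Proof of Lemma~\ref{lem:packing}}
We may assume that $X$ is finite. Let $n=\lceil16h/r^2\rceil$. For a sequence $b_1,\dots,b_n\in\R^d$, let $\bar b_j$ be the mean of its first $j$ terms. Let $y_j$ be a point of $X$ nearest to $\bar b_j$, with ties broken in a fixed order. Define a law $\mathbb Q$ on sequences by drawing $b_1\sim\mu$ and then $b_{j+1}\sim\mu_{y_j}$.

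For $x\in X$ let $\mathbb P_x=\mu_x^{\otimes n}$. Under $\mathbb P_x$, Lemma~\ref{lem:entropy}(a) gives $\E\|\bar b_j-x\|^2\le2h/j$. Also $\|y_j-x\|\le2\|\bar b_j-x\|$. The chain rule and Lemma~\ref{lem:entropy} now give
\[
\KL(\mathbb P_x\|\mathbb Q)\le h+\sum_{j<n}\frac{8h}{j}\le Ch\log(h/r).
\]
The events $A_x=\{\|\bar b_n-x\|<r/2\}$ are disjoint, and $\mathbb P_x(A_x)\ge1/2$ by Markov's inequality. For any laws $\mathbb P,\mathbb Q$ and any event $A$, data processing gives $\KL(\mathbb P\|\mathbb Q)\ge\mathbb P(A)\log(1/\mathbb Q(A))-\log2$. Thus
\begin{equation}\label{eq:fano}
\mathbb P(A)\ge\tfrac12\quad\Longrightarrow\quad\mathbb Q(A)\ge\tfrac14e^{-2\KL(\mathbb P\|\mathbb Q)} .
\end{equation}
Since $\sum_x\mathbb Q(A_x)\le1$, the lemma follows.

\subsection*{Proof of Lemma~\ref{lem:local}}
Translate so that $z=0$. By Lemma~\ref{lem:entropy}(a), $\operatorname{tr}\Sigma(0)\le2h$, so $m\le8h$. Put
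\[
\Lambda(x)=\log\int e^{\langle a,x\rangle}d\mu_0(a).
\]
For real $x$, we have $\nabla\Lambda=M$ and $\log p(x)=\log p(0)+\Lambda(x)-\frac12\langle x,x\rangle$. Extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$, and let $\|\cdot\|$ be the Hermitian norm.

\emph{Step 1: complex bounds.} Let $r_0=1/(10\sqrt h)$. Since $r_0\|a\|\le\|a\|^2/(20h)+1/20$, Jensen's inequality and Lemma~\ref{lem:entropy}(a) give $\int e^{r_0\|a\|}d\mu_0\le e^{0.15}$. Hence, for complex $x$ with $\|x\|\le r_0$,
\[
\Big|\int e^{\langle a,x\rangle}d\mu_0-1\Big|\le e^{0.15}-1<0.17 .
\]
So $\Lambda$ is holomorphic on this ball, with $|\Lambda|\le1$. On the ball of radius $r_0/2$, Cauchy's estimates give $\|\nabla\Lambda\|\le2/r_0$ and $|D^3\Lambda[v_1,v_2,v_3]|\le(6/r_0)^3$ for unit vectors $v_i$. The first bound gives the Lipschitz claim for $\log p$.

Put $r_1=r_0^3/864$. For $\|x\|\le r_1$, the second bound gives $\|\nabla^2\Lambda(x)-\Sigma(0)\|\le1/4$. As $\|\Pi\Sigma(0)\|\le1/4$, the map $\Pi\nabla\Lambda$ is $\frac12$-Lipschitz on the complex ball of radius $r_1$. We set $r=r_1/(20\sqrt{8h})$, which has the form $c_0h^{-2}$.

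\emph{Step 2: elimination.} A critical point $x_0$ satisfies $\nabla\Lambda(x_0)=x_0$. Since one exists with $\|x_0\|\le r$, we get $\|\Pi\nabla\Lambda(0)\|\le3r/2$. Let $u$ and $w$ lie in the complexifications of $E$ and $E^\perp$, with norms at most $r_1/2$. Then
\[
\|\Pi\nabla\Lambda(u+w)\|\le\frac{3r}2+\frac{r_1}{2\sqrt2}<\frac{r_1}2 .
\]
So $w\mapsto\Pi\nabla\Lambda(u+w)$ is a $\frac12$-contraction of the ball of radius $r_1/2$. Its fixed point $w(u)$ is a uniform limit of iterates, so it is holomorphic for $\|u\|<r_1/2$ and real for real $u$. It is $1$-Lipschitz because
\[
\|w(u)-w(u')\|\le\tfrac12\|u-u'\|+\tfrac12\|w(u)-w(u')\|.
\]
On $K$ we have $\|u\|\le r\sqrt m\le r_1/20$, which proves (a). If $x=u+w$ is critical and $\|x\|\le r$, then $u\in K$ and $w=\Pi\nabla\Lambda(u+w)$. Uniqueness of the fixed point gives (b).

\emph{Step 3: approximation.} The function $\psi-\log p(0)$ extends holomorphically to $\|u\|<r_1/2$, with modulus at most $2$. By Cauchy's estimate along complex lines, its homogeneous Taylor term of degree $j$ is at most $2\cdot10^{-j}$ on $K$. Summing over $j>n$ proves (c).

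\subsection*{Proof of Lemma~\ref{lem:poly}}
By Sard's theorem, we can add a small linear form to $P$ so that its critical points on the affine hull of every face of $K$ are nondegenerate. The hypothesis still holds with $\beta/2$. By B\'ezout's theorem, a face of dimension $j$ carries at most $(n-1)^j$ critical points. Counting vertices as critical, the total is at most
\[
\sum_j\binom mj2^{m-j}(n-1)^j=(n+1)^m .
\]
Let $K_i$ be the component of $\{u\in K:P(u)\ge P(u_i)\}$ containing $u_i$. This set is semialgebraic, so it has finitely many components, each compact and path connected. The hypothesis makes the $K_i$ disjoint. A maximizer of $P$ on $K_i$ is a local maximizer on $K$. It is therefore a critical point on the face that contains it in its relative interior. This gives $J$ distinct critical points.

\subsection*{Proof of Lemma~\ref{lem:realize}}
We have $|\eta\widetilde T|\le1/2$, so the sampling law $\mu$ is well defined. Let $Z$ be its normalizing constant and put $\kappa=(2\pi)^{d/2}/Z$. The ball has volume at most $(162\pi e)^{d/2}$, so $\kappa\ge\frac23(81e)^{-d/2}\ge\frac23e^{-3d}$.

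Let $G$ be a standard Gaussian vector. Since $\E\widetilde T(x+G)=T(x)$,
\[
p(x)/\kappa=1+\eta T(x)-\E\big[(1+\eta\widetilde T(x+G))\,\mathbf 1\{\|x+G\|>9\sqrt d\}\big].
\]
The last expectation is nonnegative. For $x\in[-\pi,\pi]^d$, the bound $\mathbb P(\|G\|>\sqrt d+v)\le e^{-v^2/2}$ shows that it is at most $\frac32e^{-11d}\le\eta/100$.

It remains to compare $\hat p$ with $p$. The functions $\phi_x(y)=(2/\pi)^{d/4}e^{-\|y-x\|^2}$ are unit vectors in $L^2(\R^d)$, and $\langle\phi_x,\phi_a\rangle=e^{-\|x-a\|^2/2}$. Therefore
\[
\E\|\hat p-p\|_\infty^2\le\E\Big\|\frac1k\sum_i(\phi_{a_i}-\E\phi_{a_i})\Big\|_{L^2}^2\le\frac1k .
\]
With probability at least $0.99$, we get $\|\hat p-p\|_\infty\le10e^{-15d}\le\kappa\eta/100$.

\section{Proofs of main results}
\label{app:main}
In each construction, Lemma~\ref{lem:sharp} lets us choose $\rho$ so that $f$ has exactly $k$ local minima. We then work with maxima of $p$.

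\subsection*{Proof of Theorem~\ref{thm:many}}
The Kerdock code of length $4^j$ has $16^j$ words and dual distance $6$ \cite[Chapter 15]{MS}. Thus any five coordinates of a uniformly random word are independent and uniform. Write the words with signs, keep those whose first coordinate is $+1$, and delete that coordinate. This leaves $k$ distinct points of $\{\pm1\}^d$ on which any four coordinates are independent and uniform. Let $\mu$ be uniform on them.

The Taylor polynomial of degree four of $\Lambda(\theta)=\log\int e^{\langle a,\theta\rangle}d\mu$ agrees with that of $\sum_i\log\cosh\theta_i$. As $\|a\|=\sqrt d$, the function $\Lambda$ is holomorphic and bounded by $1$ on a complex ball of radius $c/\sqrt d$. On half of this ball,
\[
\Big|\Lambda(\theta)-\sum_i\Big(\frac{\theta_i^2}2-\frac{\theta_i^4}{12}\Big)\Big|\le C\big(\sqrt d\,\|\theta\|\big)^5 .
\]
Take $s^2=1-\tau^2$ and $x=s^2\tau y$, with $y\in[-3,3]^d$. Then
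\[
\log p(x)=-\frac d{2s^2}+\Lambda(\tau y)-\frac{s^2\tau^2}{2}\|y\|^2
=-\frac d{2s^2}+\tau^4\Big(\sum_i\varphi(y_i)+\mathcal R(y)\Big),
\]
where $\varphi(v)=v^2/2-v^4/12$ and $|\mathcal R|\le C\tau d^5$. Choose $\tau=cd^{-5}$ so that $|\mathcal R|\le1/8$.

The even function $\varphi$ has maximum $3/4$ at $\pm\sqrt3$, while $\varphi(0)=0$ and $\varphi(3)<0$. Consider the $2^d$ boxes in which each $y_i$ ranges over $[0,3]$ or $[-3,0]$. In each box, the maximum of $\log p$ exceeds every boundary value by at least $\tau^4/2$, and the maximum of $p$ is at least $e^{-d}$. So the maximizers are local maxima of $p$. A path between two of them crosses the boundaries of both boxes. Hence they are $\frac14\tau^4e^{-d}$-separated minimizers of $-p$. Since $\|p\|_\infty\le1$, the theorem follows.

\subsection*{Proof of Theorem~\ref{thm:persist}}
Let $q\ge16$ be the least power of $4$ with $\sqrt q\ge1536R^2\log q$. Then $\log q\le C\log R$.

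\emph{Step 1: directions.} By Garcia and Stichtenoth \cite{GS}, there are smooth projective absolutely irreducible curves over $\F_q$ whose genus $g$ tends to infinity and whose number of rational points is $(\sqrt q-1+o(1))g$. Take one with at least $\frac12g\sqrt q+1$ rational points, and call one of them $O$. Let $L_1$ and $L_2$ be the spaces of rational functions with no pole outside $O$ and with pole order at most $2g$ and $4g$, respectively. By the Riemann--Roch theorem, they have dimensions $g+1$ and $3g+1$.

Let $V$ be the dual space of $L_2$. Let $S\subset V$ consist of the evaluations at the rational points other than $O$. Riemann--Roch also shows that any two of these evaluations are linearly independent. A nonzero element of $L_2$ has at most $4g$ zeros, so
\begin{equation}\label{eq:bias}
\text{a nonzero linear form on $V$ vanishes on at most a fraction }\lambda=8/\sqrt q\text{ of }S.
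\end{equation}
Call an affine line in $V$ with direction in $S$ a \emph{base line}. Let $\mathcal F$ be the vector space of functions $V\to\F_q$ that are affine on every base line.

We claim that $\dim\mathcal F\ge2^{g+1}$. No nonzero element of $L_1$ vanishes at all the chosen points. So there are $\nu_0,\dots,\nu_g\in S$ and a basis $\phi_0,\dots,\phi_g$ of $L_1$ with $\nu_i(\phi_j)=\delta_{ij}$. For $v\in V$, let $H(v)$ be the matrix with entries $v(\phi_i\phi_j)$. It is linear in $v$ and has rank at most one when $v\in S$. Hence each principal minor of $H$ belongs to $\mathcal F$, including the empty minor $1$. At $v=\sum_it_i\nu_i$, these minors are the $2^{g+1}$ squarefree monomials in the $t_i$, which are linearly independent functions. This proves the claim.

\emph{Step 2: valleys.} We work in the Euclidean space with coordinates indexed by $V\times\F_q$. Each base line has $q^2$ \emph{lifts} $\ell\subset V\times\F_q$, namely the graphs of the affine functions on it. The centers are the vectors $\alpha\mathbf 1_\ell$, with $\alpha>0$ chosen below. Their number is $k=q|S||V|\le q^{6g+3}$, so
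\[
\log|\mathcal F|\ge2^{g+1}\ge k^{1/(6\log_2q)}\ge k^{c/\log R}.
\]
For $\rho\le1$ and $\sigma\in[1,R]$ we have $s^2\in[1/2,R^2]$. Put $b=\alpha^2q^2/(|V|s^2)$, and fix $\alpha$ so that $b=24\log q$ when $s^2=R^2$. Over the whole range of $s$,
\[
24\log q\le b\le48R^2\log q\le1/(4\lambda).
\]
For $F\in\mathcal F$ with graph $\Gamma_F$, define
\[
x_F(u)=\frac{\alpha}{|V|}\big(uq\,\mathbf 1_{\Gamma_F}+(1-u)\mathbf 1\big),\qquad
I_F=\{x_F(u):\tfrac12\le u\le1\}.
\]
These segments are disjoint, because the largest coordinates of any point of $I_F$ identify $\Gamma_F$. They contain no center, because their points have at least $|V|>q$ nonzero coordinates.

\emph{Step 3: stability.} We show that $M(I_F)\subset I_F$ and that $\|DM\|\le1/3$ on $I_F$. The map $(v,y)\mapsto(v,y+F(v))$ permutes the lifts of each base line. It therefore induces a symmetry of $f$, and we may assume that $F=0$. Write $\Gamma=V\times\{0\}$.

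All centers have the same norm, so at $x=x_0(u)$ the measure $\mu_x$ gives the lift $\ell$ a weight proportional to $\exp(bu|\ell\cap\Gamma|/q)$. Each base line has one lift inside $\Gamma$. Its other lifts, which we call \emph{bad}, meet $\Gamma$ in at most one point. Thus, under $\mu_x$, the base line is uniform. Independently of it, the lift is bad with a probability
\[
\xi\le q^2e^{-bu(1-1/q)}\le q^2e^{-b/4}.
\]
Since $be^{-b/4}$ decreases for $b\ge4$, we have $b\xi\le24q^{-4}\log q\le1/48$.

The vector $M(x)$ is invariant under translations of $V$ and under multiplication of the last index by $\F_q^*$. Its coordinates sum to $\alpha q$. Hence $M(x)=x_0(u')$ for some real $u'$. Summing over $\Gamma$ gives
\[
u'q+1-u'=\E|\ell\cap\Gamma|\in[(1-\xi)q,\,q],
\]
so $u'\in[1/2,1]$.

Now let $z$ be any real vector and let $\bar z$ be its average over $\Gamma$. On functions on $V$, averaging along the lines parallel to $\nu$ is an orthogonal projection. It keeps exactly the Fourier characters whose linear form vanishes at $\nu$. By \eqref{eq:bias} and Parseval's identity,
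\[
\E\big[(\langle\mathbf 1_\ell,z\rangle-q\bar z)^2\,\big|\,\ell\subset\Gamma\big]\le\lambda q^2\|z\|^2/|V| .
\]
A given index lies on a bad lift $\ell$ with probability at most $\xi q/|V|$. By the Cauchy--Schwarz inequality,
\[
\E\big[\langle\mathbf 1_\ell,z\rangle^2\,\mathbf 1\{\ell\text{ bad}\}\big]\le\xi q^2\|z\|^2/|V| .
\]
Also $\bar z^2\le\|z\|^2/|V|$. Combining these bounds,
\[
\operatorname{Var}\langle\mathbf 1_\ell,z\rangle\le\E(\langle\mathbf 1_\ell,z\rangle-q\bar z)^2\le(\lambda+4\xi)q^2\|z\|^2/|V| .
\]
By \eqref{eq:shift}, $\|DM(x)\|\le b(\lambda+4\xi)\le1/4+1/12=1/3$.

\emph{Step 4: traps.} Let $U_F$ be the closed $r$-neighborhood of $I_F$. By compactness, for small $r$ these convex sets are disjoint, contain no center, and satisfy $\|DM\|\le1/2$ for all $s^2\in[1/2,R^2]$. They do not depend on $\rho$, so Lemma~\ref{lem:sharp} gives (a) for small $\rho$.

Since $M(I_F)\subset I_F$, the map $M$ is a contraction of $U_F$ into its interior. Its unique fixed point there is a nondegenerate maximum of $p$ by \eqref{eq:shift}, which gives (b). Finally,
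\[
x-t\nabla f_\sigma(x)=(1-\theta)x+\theta M(x),\qquad\theta=t|f_\sigma(x)|/s^2\le2tk\le1 .
\]
Convexity of $U_F$ gives (c).

\subsection*{Proof of Theorem~\ref{thm:upper}}
Rescale to $s=1$. Put $h=\log(1/\delta)$ and $r=c_0h^{-2}$. Let $X$ be a finite $\delta$-separated set of minimizers of $-p$ with $|X|\ge2$. Since $p>0$, the definition forces $p>\delta=e^{-h}$ on $X$. Since $p\le1$, every path between distinct $x,y\in X$ contains a point where
\begin{equation}\label{eq:dip}
\log p\le\min\{\log p(x),\log p(y)\}-\delta .
\end{equation}
Choose a maximal subset of $X$ with pairwise distances at least $r$. By Lemma~\ref{lem:packing}, it has at most $e^{Ch\log h}$ points, and the balls of radius $r$ about them cover $X$.

Apply Lemma~\ref{lem:local} at the center $z$ of one such ball. The points of $X$ in the ball correspond to distinct points of $K$. The map $u\mapsto z+u+w(u)$ sends paths in $K$ to paths in $\R^d$, so \eqref{eq:dip} holds for $\psi$ along paths in $K$. With $n=\lceil h\rceil$, the polynomial in Lemma~\ref{lem:local}(c) is within $10^{-n}\le\delta/4$ of $\psi$. It thus satisfies the hypothesis of Lemma~\ref{lem:poly} with $\beta=\delta/2$. The ball contains at most $(h+2)^{8h}$ points of $X$, and so $|X|\le e^{Ch\log h}$.

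For integrable $f\le0$, take $d\mu=-f\,dx/\|f\|_1$ and $2s^2=\sigma^2$. Then $f_\sigma=-(\pi\sigma^2)^{-d/2}\|f\|_1\,p$. For $k$ valleys, $\|p\|_\infty\ge1/k$, so we apply the bound with $\delta/k$ in place of $\delta$.

\subsection*{Proof of Theorem~\ref{thm:lower}}
Let $d=\lfloor\gamma\log k/30\rfloor$ and $B=\lfloor\sqrt d\rfloor$. Apply Lemma~\ref{lem:realize} to $T(x)=\sum_i(\cos Bx_i-1)$, and fix distinct centers for which its conclusion holds.

There are $B^d$ points $z$ of the grid $(2\pi/B)\mathbb Z^d$ in $[-\pi,\pi)^d$. At each of them $T(z)=0$, while $T\le-2$ on the boundary of the cell $z+[-\pi/B,\pi/B]^d$. Hence the maximum of $\hat p$ on the cell exceeds all its boundary values by at least $1.96\kappa\eta$. Also $\|\hat p\|_\infty\le\kappa(1+0.02\eta)$. The $B^d$ maximizers are therefore $\eta\|\hat p\|_\infty$-separated minimizers of $-\hat p$. For large $k$,
\[
\eta\ge\tfrac12k^{-\gamma/10}\ge k^{-\gamma},\qquad
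\log B^d=(\gamma/60-o(1))\log k\,\log\log k .
\]

\subsection*{Proof of Theorem~\ref{thm:alg}}
Let $x^\star$ maximize $p$, so $p(x^\star)\ge1/k$.

\emph{Localization.} Let $\mathbb Q$ be the law of the $n_0$ centers drawn in one trial, and let $\mathbb P=\mu_{x^\star}^{\otimes n_0}$. After $j$ draws, $z$ is their mean, and under $\mathbb P$ we have $\E\|z-x^\star\|^2\le2h/j$. Since $x^\star$ is a global maximizer, Lemma~\ref{lem:entropy}(b) gives $\KL(\mu_{x^\star}\|\mu_z)\le\frac12\|z-x^\star\|^2$. By the chain rule,
\[
\KL(\mathbb P\|\mathbb Q)\le h+\sum_{j<n_0}h/j\le Ch\log h .
\]
Under $\mathbb P$, the final $z$ is within $r$ of $x^\star$ with probability at least $1/2$. By \eqref{eq:fano}, this happens under $\mathbb Q$ with probability at least $h^{-Ch}$. So with probability at least $0.9$ it happens in some trial. Nonnegativity of the divergence in Lemma~\ref{lem:entropy}(b) then gives $p(z)\ge p(x^\star)e^{-r^2/2}\ge e^{-h}$. Lemma~\ref{lem:local} applies to this $z$, and $\max_K\psi=\log p(x^\star)$.

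\emph{Interpolation.} Put $n=\lceil64h^2+\log(100/\epsilon)\rceil$. Then $m\le\sqrt n$, so $(n+1)^m\le e^n$. Evaluate $\psi$ to accuracy $10^{-n}$ on the product grid with $n+1$ Chebyshev nodes per axis. By Lemma~\ref{lem:local}(a), each value takes $O(n)$ iterations. Let $P$ be the tensor product interpolant. Interpolation reproduces polynomials of degree at most $n$, and its norm on $C(K)$ is at most $(n+1)^m$. Lemma~\ref{lem:local}(c) gives
\[
\|P-\psi\|_\infty\le3(n+1)^m10^{-n}\le3e^{-n}\le\epsilon/10 .
\]

\emph{Maximization.} Feasibility of $J$ polynomial inequalities of degree at most $D$ in $m$ real variables can be decided in $(JD)^{O(m)}$ arithmetic operations \cite{Ren}. Here $J\le2m+1$ and $D\le nm$. By bisection, find a level $\theta\ge\max_KP-\epsilon/10$ such that $\{P\ge\theta\}$ meets $K$. Then halve the cube repeatedly, one coordinate at a time, keeping a half that meets this set. By Lemma~\ref{lem:local}(a), $\psi$ is $C\sqrt h$-Lipschitz. So after $\mathrm{poly}(n)$ decisions we obtain $u$ with $\psi(u)\ge\log p(x^\star)-\epsilon/2$. Computing $w(u)$ as before gives a point where $p\ge e^{-\epsilon}p(x^\star)\ge(1-\epsilon)p(x^\star)$.

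Every trial is given the same operation budget, and unsuccessful trials cannot worsen the best recorded point. The total cost is
\[
\mathrm{poly}(k,d)\,(hn)^{O(h)}=\mathrm{poly}(d)\,k^{O(\log\log(k/\epsilon))}.
\]

\subsection*{Proof of Theorem~\ref{thm:eth}}
Take a 3-SAT formula with $n$ variables and at most $8n^3$ clauses. Let $b$ be the least integer with $b4^b\ge n$, and put $B=2^b$ and $d=B^2$. Then $d=\Theta(n/\log n)$. After adding dummy variables, split the variables into $d$ groups of size $b$. Identify the assignments of each group with the $B$ multiples of $2\pi/B$ modulo $2\pi$. Each point of the grid $(2\pi/B)\mathbb Z^d$ then encodes an assignment.

Let $\Phi(\theta)=|B^{-1}\sum_{j=0}^{B-1}e^{ij\theta}|^2$. It equals $1$ at $0$ and vanishes at the other grid values modulo $2\pi$. Its frequencies have modulus below $B$, and its coefficients have absolute sum $1$. For $|\theta|\le1/(2B)$ we have $\Phi(\theta)\ge\cos^2(1/4)$.

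A clause $\mathcal C$ involves at most three groups. Let $\chi_{\mathcal C}(x)$ be the sum of $\prod_i\Phi(x_i-z_i)$ over the joint values $(z_i)$ of those groups that falsify $\mathcal C$. Define
\[
T(x)=5\sum_i(\cos Bx_i-1)-\sum_{\mathcal C}\chi_{\mathcal C}(x).
\]
Every term is nonpositive, and $T=0$ at a satisfying grid point.

Suppose that a grid point $z$ nearest to $x$ falsifies a clause $\mathcal C$. If $|x_i-z_i|\ge1/(2B)$ for some $i$, then $T(x)\le5(\cos\frac12-1)<-\frac12$. Otherwise $T(x)\le-\chi_{\mathcal C}(x)\le-\cos^6\frac14<-\frac12$. Thus every $x$ with $T(x)\ge-\frac12$ rounds to a satisfying assignment.

The frequencies of $T$ satisfy $\|\omega\|^2\le3d$. Its coefficients have absolute sum at most $10d+8n^3B^3$, which is below $e^d$ for large $n$. Apply Lemma~\ref{lem:realize} with $k=\lceil e^{30d}\rceil$. The centers can be generated by rejection sampling in time $e^{O(d)}$. Working with $Cd$ bits per coordinate keeps them distinct and changes the constant $0.02$ to at most $0.03$, except with probability $o(1)$. Take $\rho=\sigma=1$, so that $s=1$.

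If the formula is satisfiable and $\hat x$ satisfies \eqref{eq:goal} with $\epsilon=1/k$, then
\[
1+\eta\big(T(\hat x)+0.03\big)\ge(1-1/k)(1-0.03\eta).
\]
This gives $T(\hat x)\ge-0.06-1/(k\eta)>-\frac12$. Rounding $\hat x$ and checking the resulting assignment therefore decides satisfiability with bounded error. A running time of $\mathrm{poly}(d)\,k^{o(\log\log k)}$ would give total time $e^{o(d\log d)}=2^{o(n)}$, contrary to the hypothesis.

\begin{thebibliography}{99}
\bibitem{AEH} C. Am\'endola, A. Engstr\"om and C. Haase. Maximum number of modes of Gaussian mixtures. \emph{Information and Inference}, 9, 2020.
\bibitem{BPPPSS} L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin and V. Stojisavljevi\'c. Coarse nodal count and topological persistence. Preprint, 2022.
\bibitem{CW} M. Carreira-Perpi\~n\'an and C. Williams. An isotropic Gaussian mixture can have more modes than components. Technical report, University of Edinburgh, 2003.
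\bibitem{EFR} H. Edelsbrunner, B. Fasy and G. Rote. Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. \emph{Discrete Comput. Geom.}, 49, 2013.
\bibitem{GS} A. Garcia and H. Stichtenoth. A tower of Artin--Schreier extensions of function fields attaining the Drinfeld--Vladut bound. \emph{Invent. Math.}, 121, 1995.
\bibitem{IP} R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. \emph{J. Comput. System Sci.}, 62, 2001.
\bibitem{Jo} H. Jo. From nonsmooth minima to smooth branches via heat kernel regularization. arXiv:2604.05372, 2026.
\bibitem{KK} N. Kashyap and M. Krishnapur. How many modes can a constrained Gaussian mixture have? Preprint, 2020.
\bibitem{Kup} G. Kuperberg. Numerical cubature using error-correcting codes. \emph{SIAM J. Numer. Anal.}, 44, 2006.
\bibitem{LLMPT} J. Lee, J. Li, C. Musco, J. Phillips and W. M. Tai. Finding an approximate mode of a kernel density estimate. \emph{ESA}, 2021.
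\bibitem{LMW} X. Luo, C. Musco and C. Widdershoven. Dimensionality reduction for general KDE mode finding. \emph{ICML}, 2023.
\bibitem{MS} F. J. MacWilliams and N. J. A. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem{Mao} S. Mao. Abelian Cayley high-dimensional expanders with polylogarithmic degree. Preprint, 2026. Cited from memory; no proof here relies on it.
\bibitem{PW} Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. Preprint, 2020.
\bibitem{Ren} J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. \emph{J. Symbolic Comput.}, 13, 1992.
\bibitem{SDW} A. Starnes, A. Dereventsov and C. Webster. Gaussian smoothing gradient descent for minimizing functions (GSmoothGD). arXiv:2311.00521, 2023.
\bibitem{Yom} Y. Yomdin. Global bounds for the Betti numbers of regular fibers of differentiable mappings. \emph{Topology}, 24, 1985.
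\end{thebibliography}

\end{document}
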